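\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf A Short Proof of the Large Deviation Principle for Kernel Regression on Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - We give a short elementary proof of the large deviation principle of Louani and Ould Maouloud for the denominator and numerator of the functional Nadaraya-Watson estimator. The proof quotes no large deviation theorem and uses no convex analysis. Read literally, the original statement lacks an integrability condition, as a counterexample shows. The condition used here is necessary as well as sufficient, so the theorem is proved in every case in which it is true.
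\end{quote}

\setcounter{section}{1}
\centerline{\large 1. INTRODUCTION}
\vspace{2mm}

\noindent A kernel regression estimator at a point depends only on the observations that fall in a small ball around that point. Its large deviations are therefore governed by the law of one observation restricted to the ball. This paper derives them directly from the limit of that law.
\vspace{3mm}

\noindent Let $(X_i,Y_i)_{i\geq1}$ be i.i.d., with $X_i$ in a semi-metric space $({\cal E},d)$ and $Y_i$ real with density $g$. Fix $x\in{\cal E}$, a measurable real function $l$, a kernel $K$ and bandwidths $h=h_n\to0$. Let $\phi>0$ be the small ball function of (A2) below and put $a_n=n\phi(h)$. As $a_n$ is to be a speed, we assume throughout that $a_n\to\infty$. Set
$$\Delta_i(x)=K\Big(\frac{d(x,X_i)}{h}\Big),\qquad \xi_i=\Delta_i(x)\,(1,l(Y_i))\in\R^2,$$
$$Z_n=(\hat r_{n,1}(x),\hat r_{n,2}(x))=\frac1{a_n}\sum_{i=1}^n\xi_i .$$
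The estimator of $r^l(x)=\E(l(Y_1)\,|\,X_1=x)$, due to Ferraty and Vieu (2000), is $\hat r_n^l(x)=\hat r_{n,2}(x)/\hat r_{n,1}(x)$, with $0/0=0$.
\vspace{3mm}

\noindent The main theorem of Louani and Ould Maouloud (2011), their Theorem 2.1, is a large deviation principle (LDP) for $Z_n$. They expand the Laplace transform after an integration by parts, check that its limit is essentially smooth, and invoke the G\"artner-Ellis theorem. The standard proof of that theorem obtains the lower bound at exposed points of the rate function, and reaches the other points through a lemma of Rockafellar on relative interiors; see Dembo and Zeitouni (1998, Section 2.3).

Our proof has three short steps. Weak convergence replaces the expansion. A covering by half-planes gives the upper bound and the goodness of the rate function. One penalized maximization and Chebyshev's inequality give the lower bound at all points, with no separate treatment of boundary points or degenerate laws. The remaining arguments in the paper are not needed for this proof. They concern the sharpness of its hypotheses and the estimator $\hat r_n^l$.
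\vspace{3mm}

\noindent Large deviations of the Nadaraya-Watson estimator were first studied by Louani (1999). Mokkadem {\it et al} (2008) treated the numerator and denominator jointly in finite dimension, also by the G\"artner-Ellis theorem. Cherfi (2011) considered functional covariates, and Maumy and Varron (2012) studied related local sums by compound Poisson approximation.

The tools used below are classical. Exponential bounds on half-spaces and exponential tilting go back to Cram\'er and Chernoff; see Dembo and Zeitouni (1998, Section 2.2). Perturbing a function so that it attains its supremum is the device of Br{\o}ndsted and Rockafellar (1965) and Ekeland (1974). Our tail condition is in the spirit of those found for moderate deviations by Ledoux (1992) and by Eichelsbacher and L\"owe (2003).
\vspace{5mm}

\setcounter{section}{2}
\centerline{\large 2. RESULTS}
\vspace{2mm}

\noindent Write $F_x(u|v)=\PP(d(x,X_1)\leq u\,|\,Y_1=v)$. The hypotheses of Louani and Ould Maouloud are as follows.
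\begin{enumerate}
\item[(A1)] $K$ vanishes outside $[0,1]$. On $[0,1]$ it is nonnegative and differentiable, and $K(1)>0$.

\item[(A2)] $\phi(u)\to0$ as $u\to0$, and

(i) for some $f_v(x)\geq0$, we have $F_x(u|v)=\phi(u)f_v(x)+o(\phi(u))$ as $u\to0$, uniformly in $v$;

(ii) as $h\to0$, $\phi(uh)/\phi(h)$ converges uniformly on $[0,1]$ to a bounded nondecreasing function $\tau_0(u)$.

\item[(A3)] $\int e^{bl(v)}f_v(x)g(v)\,dv<\infty$ for every real $b$.
\end{enumerate}
We also use the following tail condition.
\begin{enumerate}
\item[(T)] For every $b>0$ there is a constant $C_b$ such that, for all large $n$,
$$\PP(|\xi_1|\geq y)\leq C_b\,\phi(h)\,e^{-by}\qquad\mbox{for all }0<y\leq a_n .$$
\end{enumerate}

\noindent{\bf Discussion of hypotheses.} The original (A3) has four parts. We have kept the second, which implies the other three. The proof of the LDP needs only continuity of $K$ on $[0,1]$, not differentiability. It uses (A2) only through the two consequences
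\begin{equation}\label{ball}
\frac{F_x(uh|v)}{\phi(h)}\to\tau_0(u)f_v(x)\quad(0<u\leq1),\qquad
\frac{F_x(h|v)}{\phi(h)}\leq1+2f_v(x),
\end{equation}
where the inequality holds for all $v$ once $n$ is large.

Condition (T) is automatic in each of the following cases.
\begin{enumerate}
\item[(a)] $\E e^{b|l(Y_1)|}<\infty$ for all $b$, as when $l$ is bounded.
\item[(b)] The remainder in (A2)(i) is read as a relative one, that is, $F_x(u|v)=\phi(u)f_v(x)(1+o(1))$ uniformly in $v$. This reading also gives (\ref{ball}).
\end{enumerate}
Indeed, Markov's inequality gives
$$\PP(|\xi_1|\geq y)\leq e^{-by}\int e^{b\|K\|_\infty(1+|l(v)|)}F_x(h|v)g(v)\,dv ,$$
and by (A3) the integral is $O(\phi(h))$ in both cases.

In general, however, (A3) says nothing about the remainder in (A2)(i). The original proof integrates this remainder against exponentials of $l(v)$ and discards the result. The next example shows that this step requires a hypothesis.
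\vspace{4mm}

\noindent{\bf Example 1.} Take ${\cal E}=\R$, $K={\bf 1}_{[0,1]}$, $l(v)=v$, and $g(v)=2v^{-3}$ on $[1,\infty)$. Let $\theta(s)=\max(0,1-|s-1|)$. Given $Y_1=v$, let $X_1$ have the density
$$f_v(s)=v^{-1}\theta(vs)+(1-v^{-2})\,(2\pi)^{-1/2}e^{-(s-v)^2/2}.$$
These densities are all $2$-Lipschitz, so (A2) holds at every $x$, with $\phi(u)=2u$ and $\tau_0(u)=u$. Condition (A3) also holds at every $x$, because $\theta(vx)=0$ for large $v$.

Take $x=0$ and $h=n^{-1/2}$, so that $a_n=2/h$. The first term of $f_v$ puts mass $v^{-2}$ on $[0,2/v]$. Since all the $Y_i$ are positive, for every $M\geq1$ we have
$$\PP(|Z_n|\geq M)\geq\PP(Y_1\geq Ma_n,\ |X_1|\leq h)\geq\int_{Ma_n}^\infty2v^{-5}dv=\frac1{2(Ma_n)^{4}}.$$
Thus $a_n^{-1}\log\PP(|Z_n|\geq M)\to0$ for every $M$. This rules out an LDP with speed $a_n$ and any good rate function.\hfill$\Box$
\vspace{4mm}

\noindent Since $\tau_0(1)=1$, there is a probability measure $\tau$ on $[0,1]$ with $\tau([0,u])=\tau_0(u+)$ for $0\le u<1$. Let $\mu$ be the image of $\tau(du)f_v(x)g(v)dv$ under the map $(u,v)\mapsto K(u)(1,l(v))$. By (A3), $\int e^{b|z|}\mu(dz)<\infty$ for all $b$. Hence
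\begin{equation}\label{Phi}
\Phi^x(t)=\int(e^{t\cdot z}-1)\,\mu(dz),\qquad t\in\R^2,
\end{equation}
is finite and differentiable, with gradient $\int ze^{t\cdot z}\mu(dz)$.

\begin{thm}\label{main}
Assume (A1)-(A3) and (T). Then $Z_n$ satisfies the LDP with speed $a_n=n\phi(h)$ and good rate function
$$\Gamma_x(\lambda)=\sup_{t\in\R^2}\{t\cdot\lambda-\Phi^x(t)\}.$$
That is, the sets $\{\Gamma_x\leq c\}$ are compact and, for $F$ closed and $G$ open in $\R^2$,
$$\limsup_{n\to\infty}\frac{\log\PP(Z_n\in F)}{a_n}\leq-\inf_F\Gamma_x,\qquad
\liminf_{n\to\infty}\frac{\log\PP(Z_n\in G)}{a_n}\geq-\inf_G\Gamma_x .$$
\end{thm}

\begin{rem}\rm
This is the rate function of Louani and Ould Maouloud. With $w_v(u)=e^{(t_1+t_2l(v))K(u)}-1$, they define
$$\Phi^x(t)=\int\Big[w_v(1)-\int_0^1w_v'(u)\tau_0(u)\,du\Big]f_v(x)g(v)\,dv .$$
Whenever the inner integral exists, $w_v'$ is integrable on $[s,1]$ for $\tau$-almost every $s$, and then $w_v(s)=w_v(1)-\int_s^1w_v'(u)du$. By Fubini's theorem the bracket equals $\int w_v\,d\tau$, which gives (\ref{Phi}).
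\end{rem}

\noindent Bounds for the estimator follow in the form used by Mokkadem {\it et al} (2008), in which the term $\Gamma_x(0,0)$ accounts for a vanishing denominator.

\begin{cor}\label{ratio}
Let $\gamma_x(s)=\inf_{z>0}\Gamma_x(z,sz)$. Under the hypotheses of Theorem \ref{main}, for $F$ closed and $G$ open in $\R$,
\begin{align*}
\limsup_{n\to\infty}a_n^{-1}\log\PP(\hat r_n^l(x)\in F)&\leq-\min\Big\{\inf_F\gamma_x,\ \Gamma_x(0,0)\Big\},\\
\liminf_{n\to\infty}a_n^{-1}\log\PP(\hat r_n^l(x)\in G)&\geq-\inf_G\gamma_x .
\end{align*}
\end{cor}

\noindent The next result shows that assuming (T) loses no valid case of the original theorem.

\begin{pro}\label{nec}
Assume (A1)-(A3). If the upper bound of Theorem \ref{main} holds for all closed sets, then (T) holds.
\end{pro}

\noindent Louani and Ould Maouloud also state a uniform result, their Theorem 2.2. For a class ${\cal C}\subset{\cal E}$ and $\lambda>0$, it asserts that
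\begin{equation}\label{unif}
a_n^{-1}\log\PP\Big(\sup_{x\in\cal C}|\hat r_n^l(x)-r^l(x)|>\lambda\Big)\to-\rho(\lambda),
\end{equation}
where $\rho(\lambda)=\inf\{\gamma_x(s):x\in{\cal C},\ |s-r^l(x)|\geq\lambda\}$. Besides regularity conditions, it requires that ${\cal C}$ be covered by $e^{o(a_n)}$ balls of a radius $\nu$ such that $\nu=o(nhe^{-Aa_n})$ for all $A>0$. We do not reprove this result, because it fails as stated, even under (T). Its requirement that $K$ be Lipschitz and bounded away from zero is read on $[0,1]$, since on $[0,\infty)$ it contradicts (A1).
\vspace{4mm}

\noindent{\bf Example 2.} Let ${\cal C}={\cal E}$ be the flat torus $\R^2/\mathbb{Z}^2$. Let $X_1$ be uniform, and let $Y_1$ be standard normal and independent of $X_1$. Take $l(v)=v$, $K={\bf 1}_{[0,1]}$ and $h^2=n^{-1}\log\log n$. Then $\phi(u)=\pi u^2$, $f_v\equiv1$, $r^l\equiv0$ and $a_n=\pi\log\log n$. From $\Phi^x(t)=e^{t_1+t_2^2/2}-1$ we get $\rho(\lambda)=1-e^{-\lambda^2/2}>0$. All the regularity conditions hold, and the covering condition holds with $\nu=1/a_n$.

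Let $Y_I=\max_{i\leq n}Y_i$ and $W=\sum_{i\neq I}(1+|Y_i|)\Delta_i(X_I)$. Conditioning on the $Y_i$ gives $\E W\leq2a_n$, while $Y_I/\sqrt{2\log n}\to1$ in probability. On the event $\{Y_I\geq W\}$ we have $\hat r_n^l(X_I)\geq(Y_I-W)/(1+W)$. Hence $\hat r_n^l(X_I)\to\infty$ in probability, and the limit in (\ref{unif}) is $0$.\hfill$\Box$
\vspace{5mm}

\centerline{\large 3. PROOFS}
\vspace{2mm}

\noindent{\bf Proof of Theorem \ref{main}}\ \ Write $\Phi=\Phi^x$ and $\Gamma=\Gamma_x$. By (T), for every $b$ and large $n$,
$$\PP\Big(\max_{i\leq n}|\xi_i|\geq a_n\Big)\leq C_b\,a_ne^{-ba_n}.$$
As $b$ is arbitrary, this event affects neither bound. We therefore replace $\xi_i$ by $0$ whenever $|\xi_i|\geq a_n$. The inequality in (T) then holds for all $y>0$.
\vspace{2mm}

\noindent{\it Step 1: one observation.} We claim that
\begin{equation}\label{one}
\frac{\E\psi(\xi_1)}{\phi(h)}\to\int\psi\,d\mu
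\end{equation}
for every continuous $\psi$ with $\psi(0)=0$ and $|\psi(z)|\leq ce^{c|z|}$ for some $c$.

If $\psi$ is bounded, the left side equals
$$\int\Big[\int_{[0,1]}\psi\big(K(u)(1,l(v))\big)\,\frac{d_uF_x(uh|v)}{\phi(h)}\Big]g(v)\,dv+O(e^{-a_n}),$$
where the error comes from the truncation. By (\ref{ball}), the inner measure converges weakly to $f_v(x)\tau$ and has mass at most $1+2f_v(x)$. Dominated convergence gives (\ref{one}). A general $\psi$ is cut off continuously outside $\{|z|\leq R\}$. By (T) with $b=c+1$, this changes the left side by $O(e^{-R})$, uniformly in large $n$. Letting $R\to\infty$ proves the claim.

Taking $\psi(z)=e^{t\cdot z}-1$ and using independence, we get
\begin{equation}\label{lap}
\E e^{a_nt\cdot Z_n}=\big(1+\phi(h)(\Phi(t)+o(1))\big)^n=e^{a_n(\Phi(t)+o(1))}.
\end{equation}

\noindent{\it Step 2: upper bound and goodness.} Fix $c\in\R$. The set $\{\Gamma>c\}$ is the union of the open sets $H_t=\{z:t\cdot z-\Phi(t)>c\}$. By (\ref{lap}) and Markov's inequality,
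$$\PP(Z_n\in H_t)\leq e^{-a_n(c+o(1))}.$$
The four half-planes given by $t=(\pm1,0),(0,\pm1)$ cover all of $\R^2$ but a compact set. Hence $\{\Gamma\leq c\}$ is compact, and a closed set $F$ with $\inf_F\Gamma>c$ is covered by finitely many $H_t$. Summing over these and letting $c\uparrow\inf_F\Gamma$ gives the upper bound.
\vspace{2mm}

\noindent{\it Step 3: lower bound.} Let $\lambda\in G$ with $\Gamma(\lambda)<\infty$, and let $\delta>0$ be so small that $G$ contains the ball of radius $\delta$ around $\lambda$. The function
$$t\mapsto t\cdot\lambda-\Phi(t)-\delta\sqrt{1+|t|^2}$$
is at most $\Gamma(\lambda)-\delta|t|$, so it attains its maximum at some $t$. Its gradient vanishes there, that is,
$$m:=\int ze^{t\cdot z}\mu(dz)=\lambda-\frac{\delta\,t}{\sqrt{1+|t|^2}}.$$
In particular $m$ lies in the open set
$$U=\{z:\ |z-\lambda|<\delta,\ \ t\cdot z<t\cdot\lambda+\delta\}\subset G .$$
Let $\Q_n$ have density $e^{a_nt\cdot Z_n}/\E e^{a_nt\cdot Z_n}$ with respect to $\PP$. Under $\Q_n$, the vectors $\xi_1,\dots,\xi_n$ are still i.i.d. By (\ref{one}), we have $\E e^{t\cdot\xi_1}\to1$ and
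$$\E_{\Q_n}Z_n=\frac{\E(\xi_1e^{t\cdot\xi_1})}{\phi(h)\,\E e^{t\cdot\xi_1}}\to m,\qquad
\E_{\Q_n}|Z_n-\E_{\Q_n}Z_n|^2\leq\frac{\E(|\xi_1|^2e^{t\cdot\xi_1})}{a_n\phi(h)\,\E e^{t\cdot\xi_1}}\to0 .$$
So $\Q_n(Z_n\in U)\to1$ by Chebyshev's inequality. By (\ref{lap}) and the inequality $t\cdot\lambda-\Phi(t)\leq\Gamma(\lambda)$,
$$\PP(Z_n\in G)\geq e^{-a_n(t\cdot\lambda+\delta)}\;\E e^{a_nt\cdot Z_n}\;\Q_n(Z_n\in U)\geq e^{-a_n(\Gamma(\lambda)+\delta+o(1))}.$$
Let $\delta\downarrow0$ and optimize over $\lambda\in G$.\hfill$\Box$
\vspace{5mm}

\noindent{\bf Proof of Corollary \ref{ratio}}\ \ Apply Theorem \ref{main} to the open set $\{z_1>0,\ z_2/z_1\in G\}$ and to the closed set $\{z_1>0,\ z_2/z_1\in F\}\cup\{z_1=0\}$. On the line $z_1=0$ we have
$$\Gamma_x\geq\lim_{s\to\infty}\big(-\Phi^x(-s,0)\big)=\mu(\R^2\setminus\{0\})\geq\Gamma_x(0,0),$$
which gives the stated form of the upper bound.\hfill$\Box$
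\vspace{5mm}

\noindent{\bf Proof of Proposition \ref{nec}}\ \ Suppose that (T) fails for some $b$. Then along a subsequence, to which we restrict $n$, there are $y=y_n\in(0,a_n]$ such that
$$e^{by}\,\PP(|\xi_1|\geq y)/\phi(h)\to\infty .$$
By (\ref{ball}) and (A3), $\PP(\xi_1\neq0)\leq L\phi(h)$ for some constant $L$, so $y\to\infty$. For large $n$, one of the four vectors $w=(\pm1,0),(0,\pm1)$ satisfies
$$q:=\PP(w\cdot\xi_1\geq y/2)\geq\phi(h)e^{-by}.$$
Fix $M>0$ and put $k=\lceil2Ma_n/y\rceil$. Then $ky\leq(2M+1)a_n$. For large $n$ we also have $k\leq a_n\leq n$, so $\binom nk\geq(n/k)^k\geq\phi(h)^{-k}$.

If $k$ of the $\xi_i$ satisfy $w\cdot\xi_i\geq y/2$ and the others vanish, then $|Z_n|\geq M$. Hence, for large $n$,
$$\PP(|Z_n|\geq M)\geq\binom nk q^k(1-L\phi(h))^n\geq e^{-bky-2La_n}\geq e^{-a_n(b(2M+1)+2L)}.$$
The assumed upper bound and the definition of $\Gamma_x$ now give
$$b(2M+1)+2L\ \geq\ \inf_{|z|\geq M}\Gamma_x(z)\ \geq\ 3bM-\max_{|t|=3b}\Phi^x(t),$$
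which is false for large $M$.\hfill$\Box$
\vspace{5mm}

\centerline{\large REFERENCES}

\begin{enumerate}

\item\textsc{Br{\o}ndsted, A. and Rockafellar, R. T.} (1965). On the subdifferentiability of convex functions. {\it Proc. Amer. Math. Soc.}, {\bf 16}, 605--611.

\item\textsc{Cherfi, M.} (2011). Large deviations theorems in nonparametric regression on functional data. {\it C. R. Acad. Sci. Paris, Ser. I}, {\bf 349}, 583--585.

\item\textsc{Dembo, A. and Zeitouni, O.} (1998). {\it Large Deviations Techniques and Applications}. Second edition, Springer, New York.

\item\textsc{Eichelsbacher, P. and L\"owe, M.} (2003). Moderate deviations for i.i.d. random variables. {\it ESAIM Probab. Statist.}, {\bf 7}, 209--218.

\item\textsc{Ekeland, I.} (1974). On the variational principle. {\it J. Math. Anal. Appl.}, {\bf 47}, 324--353.

\item\textsc{Ferraty, F. and Vieu, P.} (2000). Dimension fractale et estimation de la r\'egression dans des espaces vectoriels semi-norm\'es. {\it C. R. Acad. Sci. Paris, S\'er. I}, {\bf 330}, 139--142.

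\item\textsc{Ledoux, M.} (1992). Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 28}, 267--280.

\item\textsc{Louani, D.} (1999). Some large deviations limit theorems in conditional nonparametric statistics. {\it Statistics}, {\bf 33}, 171--196.

\item\textsc{Louani, D. and Ould Maouloud, S. M.} (2011). Large deviation results for the nonparametric regression function estimator on functional data. arXiv:1111.5989. All comments above refer to this version.

\item\textsc{Maumy, M. and Varron, D.} (2012). Non standard functional limit laws for the increments of the compound empirical distribution function. arXiv:1201.5528.

\item\textsc{Mokkadem, A., Pelletier, M. and Thiam, B.} (2008). Large and moderate deviations principles for kernel estimators of the multivariate regression. {\it Math. Methods Statist.}, {\bf 17}, 146--172.

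\end{enumerate}

\end{document}
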